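\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Strong Equilibria of Nondegenerate Graphon Games with Jumps:\\ Exact Purification and a Quartic Threshold in Dimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}

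\begin{document}
\maketitle

\begin{abstract}
We ask when a graphon mean field game has a strong equilibrium, in which each control is a nonrandomized function of the player's own initial state and noise. We assume bounded continuous data, dynamics that are Lipschitz in the state, a compact action set, a uniformly elliptic diffusion and jumps of finite intensity. If the players control the drift and the jump sizes but not the volatility, a strong equilibrium always exists, in every dimension, and every relaxed equilibrium is reproduced exactly by a strong one. No convexity or monotonicity is needed. If the volatility is controlled too, the same holds in dimension one, for data that are $C_b^2$ in the state, under a quartic concavity condition that measures only differences of volatility. The exponent four cannot be increased. Without a concavity condition, any dependence on the control of a volatility common to all players and free of interaction destroys existence for some smooth reward.
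\end{abstract}

\section{Introduction}

Mean field games were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} to describe large populations of exchangeable players. Graphon games extend the theory to players who interact through a network; see \cite{CH,LS}, and \cite{BCW} for the underlying particle systems. A main use of these models is to produce decentralized strategies, which a player can follow by observing only her own noise.

Amini, Cao and Sulem \cite{ACS} study graphon games in which the control acts on the drift, the volatility and the jump sizes. They work in the strong formulation, where a control is a function of the player's initial state, Brownian motion and Poisson measure. Their limit theory takes a strong equilibrium as given. They obtain one from a relaxed equilibrium under convexity and monotonicity conditions, provided that the equilibrium feedback is Lipschitz, and they leave open how to verify this last property. We address the underlying question: when do strong equilibria exist?

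There are two obstacles, both present without a network. The first is randomization. Compactness methods give equilibria in relaxed, that is, measure-valued controls \cite{Lacker,BCD,Djete26}. These are converted into ordinary controls through Filippov's convexity condition, as in control theory \cite{EKNJ}. In its absence one has approximate strong equilibria \cite{Djete23}. Convexity is a severe requirement when jump sizes are controlled, because a mixture of two jump laws is in general not the jump law of any action. The second obstacle is that an optimal feedback yields only a weak solution, and a uniformly elliptic equation may have no strong solution \cite{Barlow}. Known ways around it use linear-convex structure \cite{CD,CDL}, or smooth Hamiltonians and monotonicity; see \cite{MZZ} for volatility control.

In this paper we assume bounded continuous data, Lipschitz dynamics, a uniformly elliptic diffusion, a compact action set and finite jump intensity (Assumption~\ref{ass:data}). Boundedness and ellipticity are not required in \cite{ACS}. Under these assumptions we prove the following.
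\begin{itemize}
\item If the volatility is not controlled, every relaxed control has the same time-state-action law as some strong control (Theorem~\ref{thm:pur}). Strong and relaxed equilibria then coincide, and they exist (Theorem~\ref{thm:main}). This holds in every dimension, with interaction in all coefficients, and without convexity or monotonicity.
\item If the volatility is controlled, the same conclusion on equilibria holds in dimension one, for data that are $C_b^2$ in the state, under the following condition: the maximum of the Hamiltonian exceeds its average at any two actions $a,a'$ by $c|\sigma(a)-\sigma(a')|^4$ (Theorem~\ref{thm:main}). It fails with any larger exponent (Theorem~\ref{thm:neg}).
\item For a volatility that is independent of the label and of the mean field, strong equilibria exist for all rewards if and only if it is also independent of the control (Corollary~\ref{cor:iff}).
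\end{itemize}
To our knowledge these statements are new for classical mean field games without jumps, and the quartic threshold is new even for one player. The equilibria cannot always be taken Markovian (Example~\ref{ex:nomarkov}), so no regularity theory for feedbacks could produce them.

Classical purification \cite{DWW,FP} preserves finitely many expectations, and can fail when infinitely many must be preserved \cite{KRS}, as they must here. We first write a relaxed control as a mixture of feedbacks. For the ergodic control of the drift, the corresponding description of extreme points is in \cite[Chapter 3]{ABG}; our proof uses Douglas's criterion \cite{Douglas}. We then redraw the mixing variable from the Brownian past, at times accumulating at zero. Randomizing through a small part of the noise is a known approximation device \cite{BL}. Making it exact leads to a recursion with no first step, as in Tsirelson's example \cite{Tsi}. We force its solution to be strong by a lacunary choice of times, in the spirit of Vershik's lacunary isomorphism theorem \cite{ES}.

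For volatility control, we obtain regularity by testing optimality against shifted initial states, an idea related to regularity via duality \cite{San}. We conclude by the local time method of Le Gall \cite{LeGall}; see \cite{CJ} for other integral criteria for pathwise uniqueness. The counterexamples are inspired by \cite{Barlow}, but are proved directly, by Tsirelson's method of slightly decorrelating the noise (see \cite{ES}).

Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:game} describes the game. Section~\ref{sec:pur} contains the purification theorem, and Section~\ref{sec:vol} treats volatility control. Equilibria of graphon games and of finite network games are constructed in Section~\ref{sec:eq}. Section~\ref{sec:neg} gives the counterexamples, and Section~\ref{sec:concl} concludes.

\section{Graphons, noises and preliminary results}\label{sec:setup}

Fix $T>0$, a dimension $d$, and a nonempty compact subset $A$ of a Euclidean space. Spaces of measures carry the weak topology. A \emph{flow} is a continuous map $[0,T]\to\cP(\RR^d)$. Let $I=[0,1]$, and let $G:I^2\to[0,1]$ be a Borel graphon with $\|G(u,\cdot)\|_1>0$ for all $u$. For a Borel family of measures or flows $(\mu_v)_{v\in I}$, put
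\[
\bar\Lambda\mu(u):=\frac1{\|G(u,\cdot)\|_1}\int_IG(u,v)\mu_v\,dv .
\]

The \emph{noise} of label $u$ consists of three independent objects: an initial state $\xi$ with law $\lambda_u$, a $d$-dimensional Brownian motion $W$, and a Poisson measure $N$ on $[0,T]\times E$ with intensity $dt\,\nu_u(de)$. Here $E$ is a Borel subset of a Euclidean space, $\lambda_u$ and $\nu_u$ are Borel in $u$, and $\nu_u(E)\le\bar\nu<\infty$. We write $\Delta_{s,t}$ for the increments of $(W,N)$ on $(s,t]$.

Labels interact only through laws. We may therefore use the canonical coupling of \cite{ACS}, and realize all the noises as jointly Borel images of one uniform variable, one Brownian motion and one Poisson measure with marks in $[0,\bar\nu]$. Measurability in $u$ refers to this coupling. Label $u$ observes only her own noise, and not the variables from which it is built.

Call a semimartingale \emph{elliptic} if its characteristics are absolutely continuous in time, its drift, covariance, jump sizes and jump intensity are bounded, and its covariance is uniformly positive definite. We use the following known results.
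\begin{itemize}
\item[(T1)] If $X$ is elliptic and $\tau\le T$ is a stopping time, then
$\EE[\int_\tau^T|h(t,X_t)|dt\mid\cF_\tau]\le C\|h\|_{L^{d+1}}$,
where $C$ depends only on $d$, $T$ and the bounds. This is Krylov's estimate \cite[Chapter 2]{Krylov}, applied between consecutive jumps and summed.
\item[(T2)] Consider a jump-diffusion generator with bounded Borel coefficients, possibly degenerate, and with bounded jump sizes and intensity. Every flow solving its Fokker--Planck equation is the flow of marginals of a solution of its martingale problem \cite{RXZ}.
\item[(T3)] For an SDE driven by $(W,N)$ with bounded Borel coefficients, solutions of the martingale problem are weak solutions \cite{Kurtz11}. Under pathwise uniqueness, a weak solution is a nonanticipating Borel function of its initial value and of $(W,N)$ \cite{Kurtz14}.
\item[(T4)] Consider an SDE without jumps, with bounded Borel coefficients and a uniformly elliptic diffusion. It has a weak solution \cite[Section 2.6]{Krylov}, which is unique in law if $d=1$ \cite[Section 7.3]{SV}. Pathwise uniqueness holds if the diffusion coefficient is continuous, and Lipschitz in space \cite{Ver}.
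\end{itemize}
We shall often condition on the event that $N$ has no atom in $(s,t]$. The density process of this conditioning is purely discontinuous. So $W$ remains a Brownian motion, and probabilities on $\cF_s$ do not change.

\section{Graphon games with jumps in strong and relaxed form}\label{sec:game}

A player with label $u$ who faces a flow $m$ and uses a control $\alpha$ has the state
\begin{align}
dX_t={}&b_u(t,X_t,m_t,\alpha_t)\,dt+\sigma_u(t,X_t,m_t,\alpha_t)\,dW_t\notag\\
&+\int_E\ell_u(t,X_{t-},m_t,\alpha_t,e)\,N(dt,de),\qquad X_0=\xi.\label{eq:state}
\end{align}
She maximizes
\[
\EE\Big[\int_0^Tf_u(t,X_t,m_t,\alpha_t)\,dt+g_u(X_T,m_T)\Big].
\]
The dynamics of \cite{ACS} have this form: take $\sigma_u(t,x,m,a)=\|G(u,\cdot)\|_1\int\sigma(t,x,y,a)m(dy)$, do the same for $b$, and absorb the compensator in the drift. The next assumption is in force throughout.

\begin{assumption}\label{ass:data}
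The functions $b,\sigma,\ell,f,g$ are bounded and Borel, and continuous in $(t,x,m,a)$ for each $(u,e)$. The functions $b,\sigma,\ell$ are Lipschitz in $x$, uniformly in the other variables. The matrix $\sigma$ is $d\times d$, and $\sigma\sigma^\top\ge\kappa\,\mathrm{Id}$ for some $\kappa>0$.
\end{assumption}

Fixing $u$ and $m$ gives a \emph{frozen problem}, in which we drop both from the notation. Its generator is
\[
L^a\varphi=b\cdot\nabla\varphi+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2\varphi)+\int_E\big(\varphi(t,x+\ell)-\varphi(t,x)\big)\nu(de).
\]
A \emph{strong control} is an $A$-valued process that is predictable for the augmented filtration of $(\xi,W,N)$. For such a control \eqref{eq:state} has a unique solution. Its \emph{occupation measure} is $dt\,\PP(X_t\in dx,\alpha_t\in da)$.

A \emph{relaxed control} is a finite nonnegative measure $\Gamma$ on $[0,T]\times\RR^d\times A$ such that
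\begin{equation}\label{eq:FP}
\int(\partial_t+L^a)\varphi\,d\Gamma=-\int\varphi(0,\cdot)\,d\lambda
\qquad\text{for all }\varphi\in C_b^{1,2}\text{ with }\varphi(T,\cdot)=0 .
\end{equation}
Let $\cR$ be the set of relaxed controls. It contains the occupation measures of strong controls, and those of relaxed controls in the sense of martingale problems.

Testing \eqref{eq:FP} with products $\chi(t)\varphi(x)$ shows that $\Gamma=dt\,\mu_t(dx)\,q(t,x,da)$, where $q$ is a probability kernel and $\mu$ is a flow with
\begin{equation}\label{eq:equi}
\mu_0=\lambda,\qquad|\langle\mu_t-\mu_s,\varphi\rangle|\le C_0\big(\|\nabla\varphi\|_\infty+\|\nabla^2\varphi\|_\infty\big)|t-s|,\quad\varphi\in C^2_b.
\end{equation}
The constant $C_0$ does not depend on $(u,m)$. Let $\cK(\lambda)$ be the set of all measures $dt\,\mu_t\,q$ satisfying \eqref{eq:equi}. Smooth cutoffs in \eqref{eq:equi} give tightness. By the Arzel\`a--Ascoli theorem, $\cK(\lambda)$ is compact and convex, and $\Gamma\mapsto\mu$ is continuous on it for uniform convergence in time. Hence $\cR$ is compact and convex, and the payoff
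\[
J(\Gamma):=\int f\,d\Gamma+\int g\,d\mu_T
\]
is affine and continuous on $\cR$.

\begin{definition}[Equilibria]
A \emph{relaxed equilibrium} is a Borel family $(\Gamma_u)_{u\in I}$, with flows $(\mu_u)$, such that for a.e.\ $u$ the measure $\Gamma_u$ is an optimal relaxed control of the frozen problem $(u,\bar\Lambda\mu(u))$.

A \emph{strong equilibrium} is a Borel family of flows $(\mu_u)$ and a jointly measurable family of strong controls $(\alpha_u)$ with the following property. For a.e.\ $u$, in the frozen problem $(u,\bar\Lambda\mu(u))$, the control $\alpha_u$ is optimal among strong controls and its state has the flow $\mu_u$.
\end{definition}

The second notion is the equilibrium of \cite{ACS}, since only time marginals enter the dynamics and the rewards. Our existence results need one of two further assumptions.

\begin{assumption}[U]
The volatility $\sigma$ does not depend on $a$.
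\end{assumption}

For $d=1$, $\phi\in C^1(\RR)$ and $z\in\RR$, define at each $(u,t,x,m)$
\[
H(a;\phi,z):=\tfrac12\sigma^2z+b\,\phi'(x)+\int_E\big(\phi(x+\ell)-\phi(x)\big)\nu_u(de)+f .
\]

\begin{assumption}[Q$_p$]
The dimension is $d=1$, and $b,\sigma,\ell,f,g$ are $C^2$ in $x$ with uniformly bounded first and second derivatives. Let $L$ bound the first derivatives, and put $P:=L(1+T)e^{(1+\bar\nu)(L+L^2/2)T}$. There is $c>0$ such that
\begin{equation}\label{eq:Q}
\max_{a''\in A}H(a'';\phi,z)\ge\frac{H(a;\phi,z)+H(a';\phi,z)}2+c\,|\sigma(a)-\sigma(a')|^p
\end{equation}
at every $(u,t,x,m)$, for all $a,a'\in A$, all $z\in\RR$ and all $\phi$ with $|\phi'|\le P$.
\end{assumption}

Since $\sigma$ is bounded, (Q$_p$) becomes weaker as $p$ increases. Inequality \eqref{eq:Q} asks nothing of two actions with the same volatility.

\begin{example}
Suppose that the data have the required regularity in $x$. Then (Q$_2$), and hence (Q$_4$), holds in the following cases.

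(i) The action is $a=(a_1,a_2)\in A_1\times A_2$, where $A_1\subset(0,\infty)$ is an interval and $A_2$ is any compact set. The volatility is $s_u(t,x,m)\sqrt{a_1}$, and $b,\ell$ depend on $a$ only through $a_2$. The reward is the sum of a term without $a_1$ and a term without $a_2$ that is uniformly strongly concave in $a_1$. For $a''$, take the midpoint of $a_1,a_1'$ together with the better of $a_2,a_2'$.

(ii) One action drives all three coefficients. Let $A\subset(0,\infty)$ be an interval, $\sigma=s_u(t,x,m)\sqrt a$ and $\ell=ae$. Let $\nu_u=\nu$ have a $C^2$ density $k$ with compact support, and let $f=f^0-Ka^2$, with $\partial_{aa}b$ and $\partial_{aa}f^0$ bounded. The jump term equals $\int(\phi(x+y)-\phi(x))k(y/a)a^{-1}dy$, so its second derivative in $a$ is at most $CP$. Since $P$ does not depend on $K$, the function $H$ is uniformly strongly concave in $a$ when $K$ is large.
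\end{example}

\section{Exact purification}\label{sec:pur}

In this section and the next we work with one frozen problem. A \emph{feedback} is a Borel map $a:[0,T]\times\RR^d\to A$. Its \emph{feedback equation} is \eqref{eq:state} with $\alpha_t=a(t,X_{t-})$.

\begin{definition}
A Borel set $S\subset[0,T]\times\RR^d\times A$ is \emph{regular} if:
\begin{itemize}
\item[(R1)] $S$ contains the graph of a feedback, and $\sigma(t,x,a)=\sigma^*(t,x)$ on $S$ for some Borel $\sigma^*$;
\item[(R2)] uniqueness in law holds for $dX_t=\sigma^*(t,X_t)dW_t$;
\item[(R3)] for every feedback with graph in $S$, any two solutions of its equation with the same starting point $(s,x)$ and the same $(W,N)$ agree before the first atom of $N$ after $s$.
\end{itemize}
\end{definition}

In (R3) the two solutions then make the same jump. Conditioning at successive atoms gives pathwise uniqueness on $[s,T]$. Under (U) the whole space is regular: condition on the absence of atoms in $(s,t]$ and apply (T4).

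\begin{lemma}[Extreme points]\label{lem:ext}
Let $\Gamma=dt\,\mu_t\,q$ be an extreme point of $\cR$ that is carried by a regular set. Then $q(t,x,\cdot)$ is a Dirac mass for $dt\,\mu_t$-a.e.\ $(t,x)$.
\end{lemma}

\begin{proof}
The functions $(\partial_t+L^a)\varphi$, with $\varphi$ as in \eqref{eq:FP}, are dense in $L^1(\Gamma)$. Otherwise some nonzero $\psi$ with $|\psi|\le1$ would be orthogonal to all of them, and $(1\pm\psi)\Gamma$ would be distinct elements of $\cR$.

Write a bar for averages with respect to $q$. Let $h(t,x,a)$ be bounded with $\bar h=0$, and choose $\varphi_n$ such that $h_n:=(\partial_t+L^a)\varphi_n\to h$ in $L^1(\Gamma)$. Then $\epsilon_n:=\int|\bar h_n|\,d\Gamma\to0$. By (T2) there is a process $X$ with generator $\bar L$ and flow $\mu$. The process
\[
M^n_t:=\varphi_n(t,X_t)-\int_0^t\bar h_n(s,X_s)\,ds
\]
is a martingale. Since $\varphi_n(T,\cdot)=0$, we have $\EE|M^n_T|\le\epsilon_n$ and
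\begin{equation}\label{eq:stop}
\EE|\varphi_n(\tau,X_\tau)|\le\epsilon_n\quad\text{for every stopping time }\tau\le T .
\end{equation}
Burkholder's weak-type inequality \cite{Burk} gives $\PP([M^n]_T>\eta^2)\le C\epsilon_n/\eta$. Also $[M^n]_T\ge\kappa\int_0^T|\nabla\varphi_n(t,X_t)|^2dt$. Thus $\nabla\varphi_n\to0$ in $\Gamma$-measure.

Apply \eqref{eq:stop} at the first $K$ jump times $\tau_1,\dots,\tau_K$ of $X$, and pass to the compensator:
\[
\EE\int_0^{\tau_K\wedge T}\!\!\int_A\int_E\one_{\{\ell\neq0\}}|\varphi_n(t,X_t+\ell)|\,\nu(de)\,q(t,X_t,da)\,dt\le K\epsilon_n .
\]
Now $\PP(\tau_K\le T)\to0$ as $K\to\infty$, and $\varphi_n\to0$ in $L^1(\Gamma)$ by \eqref{eq:stop}. Hence the jump term of $L^a\varphi_n$ and its $q$-average both tend to zero in $\Gamma$-measure.

In $h_n-\bar h_n$ the time derivative cancels, and so does the second-order term, by (R1). The remaining terms tend to zero in $\Gamma$-measure, so $h=0$. Taking for $h$ the coordinates of $a-\bar a$ proves the lemma.
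\end{proof}

The next step reduces all the randomization to one variable drawn at time zero.

\begin{lemma}\label{lem:base}
Let $\Gamma\in\cR$ be carried by a regular set $S$, and let $\mu$ be its flow. There are a Borel map $a(\theta,t,x)$, a uniform variable $\theta$ on $[0,1]$ independent of the noise, and a solution $X$ of \eqref{eq:state} with $\alpha_t=a(\theta,t,X_{t-})$, whose occupation measure is $\Gamma$. With $\pi_t$ the law of $(X_t,\theta)$, the following hold.
\begin{itemize}
\item[(a)] For $s<t$, the path of $X$ on $[s,t]$ is a.s.\ a Borel function of $(X_s,\theta,\Delta_{s,t})$.
\item[(b)] $\|\pi_t-\mu_t\otimes\mathrm{Leb}\|_{TV}\le C\sqrt t$.
\item[(c)] There is a set $\mathcal T\subset(0,T)$ of full measure with this property. For $t\in\mathcal T$, $s<t$ and $\epsilon>0$, there are Borel functions $V$ of $\Delta_{s,t}$ and $\hat V$ of $(X_t,\Delta_{s,t})$ such that $\hat V$ is uniform on $[0,1]$, $\hat V$ is independent of $X_t$, and $\EE|V-\hat V|\le\epsilon$.
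\end{itemize}
\end{lemma}

\begin{proof}
By Choquet's theorem, $\Gamma=\int_0^1\Gamma^\theta d\theta$ for a Borel family of extreme points of $\cR$. Almost all of them are carried by $S$. By Lemma~\ref{lem:ext} and disintegration of $d\theta\,\Gamma^\theta$,
\[
\Gamma^\theta=dt\,\mu^\theta_t(dx)\,\delta_{a(\theta,t,x)}(da)\quad\text{for a.e.\ }\theta,
\]
with $a$ Borel. After a change on a null set, every $a(\theta,\cdot,\cdot)$ has its graph in $S$. Apply (T2) and (T3) in $\RR^{d+1}$ to the flow $\pi_t=\mu^\theta_t(dx)d\theta$, the last coordinate being constant in time. This gives $(X,\theta)$, and $\theta$ is independent of the noise because $\mu_0^\theta=\lambda$. Conditioning on $(X_s,\theta)$ shows that pathwise uniqueness holds for this system from any time $s$. So (T3) gives (a).

For (b), condition on $\theta$ and on the absence of atoms before $t$, an event of probability at least $1-\bar\nu t$. Remove the drift by Girsanov's theorem, at a relative entropy cost of at most $Ct$. By (R2), the resulting law of $X_t$ does not depend on $\theta$. By Pinsker's inequality, almost every $\mu^\theta_t$ is within $C\sqrt t$ of this law.

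For (c), fix a rational $s'$. By (T1), the conditional occupation measure of $X$ on $[s',T]$ given $\cF_{s'}$ is a.s.\ absolutely continuous. By Fubini's theorem, for a.e.\ $t>s'$ the conditional law of $X_t$ given $\cF_{s'}$ a.s.\ has a density. Let $\mathcal T$ be the set of $t$ for which this holds for every rational $s'<t$.

Given $t\in\mathcal T$ and $s<t$, pick a rational $s'\in(s,t)$, and let $B$ be the first coordinate of $W_{s'}-W_s$. The pair $(B,X_t)$ has a density, so $B$ has a conditional density given $X_t$. Let $V$ be the fractional part of $nB$, and let $F_n(\cdot\mid X_t)$ be its conditional distribution function. This function is continuous, so $\hat V:=F_n(V\mid X_t)$ is uniform and independent of $X_t$. By the Riemann--Lebesgue lemma, the conditional law of $V$ converges a.s.\ to the uniform law as $n\to\infty$. Hence $\sup_{v\in[0,1]}|F_n(v\mid X_t)-v|\to0$ a.s., and $\EE|V-\hat V|\to0$.
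\end{proof}

\begin{theorem}[Exact purification]\label{thm:pur}
Every relaxed control carried by a regular set is the occupation measure of a strong control. Under {\rm(U)}, this applies to every relaxed control.
\end{theorem}

\begin{proof}
Call the process of Lemma~\ref{lem:base} the \emph{base process}. Let $Q_t(x,\cdot)$ be the quantile function of $\theta$ given $X_t=x$. If $\hat V$ is uniform and independent of $X_t$, then $(X_t,Q_t(X_t,\hat V))$ has law $\pi_t$. The $L^1$ distance between quantile functions is the Wasserstein-1 distance, so (b) gives
\begin{equation}\label{eq:quant}
\EE|Q_t(X_t,\hat V)-\hat V|\le C\sqrt t .
\end{equation}

\emph{Step 1: redrawing $\theta$.} Let $T=t_0>t_1>t_2>\cdots$ decrease to $0$, with $t_k\in\mathcal T$ for $k\ge1$, and put $\Delta_k:=\Delta_{t_{k+1},t_k}$. For $k\ge1$ let $(V_k,\hat V_k)$ be given by (c) for the interval $(t_{k+1},t_k]$. These objects will be chosen in Step 3.

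For $k\ge1$ define a Borel map $\Phi_k$ as follows. From a pair $(x,\theta)$ and increments $\Delta_k$, compute the state $x'$ at time $t_k$ by (a), and return $(x',Q_{t_k}(x',\hat V_k(x',\Delta_k)))$. This map sends $\pi_{t_{k+1}}\otimes\mathrm{Law}(\Delta_k)$ to $\pi_{t_k}$. By Kolmogorov's extension theorem there are variables $(Z_k)_{k\ge1}$ and $(\Delta_k)_{k\ge0}$ such that
\[
Z_k=(Y_{t_k},\theta_k)=\Phi_k(Z_{k+1},\Delta_k),\qquad Z_k\sim\pi_{t_k},
\]
and $\Delta_k$ is independent of $(Z_j,\Delta_j)_{j>k}$.

Concatenate the $\Delta_k$ into $(W,N)$, and define $Y$ between the times $t_k$ by (a). Then $Y$ solves \eqref{eq:state} on $(0,T]$ with
\begin{equation}\label{eq:alpha}
\alpha_t=a(\theta_{k+1},t,Y_{t-}),\qquad t\in(t_{k+1},t_k].
\end{equation}
As the coefficients are bounded, $Y_t$ has a limit $\xi$ as $t\downarrow0$. This limit has law $\lambda$. It is independent of $\Delta_{t_k,T}$ for every $k$, and hence of $(W,N)$. On each interval $(t_{k+1},t_k]$, the triple $(Y,\theta_{k+1},\Delta_k)$ has the same law as $(X,\theta,\Delta_k)$ in the base process. So the occupation measure of $(Y,\alpha)$ is exactly $\Gamma$. It remains to make each $Z_k$ a function of $(\xi,W,N)$.

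\emph{Step 2: approximate measurability.} Put $\|U\|:=\EE[|U|\wedge1]$. Let $\dist(U)$ be the infimum of $\|U-U'\|$ over all $U'$ measurable with respect to $(\xi,W,N)$. We use the following observation.

\begin{itemize}
\item[($*$)] Fix a Borel map $\Phi$ with values in a Euclidean space, and fix the joint law of $(U,\Delta)$, where $\Delta$ is a function of $(W,N)$. For every $\epsilon>0$ there is $\eta>0$, depending only on $\epsilon$, $\Phi$ and this law, such that $\dist(U)\le\eta$ implies $\dist(\Phi(U,\Delta))\le\epsilon$.
\end{itemize}
Indeed, under the given law, $\Phi$ is within $\epsilon/2$ of a map that is $K$-Lipschitz in its first argument, for some $K\ge1$. Then $\eta=\epsilon/(2K)$ works.

\emph{Step 3: the choices.} Pick any $t_1\in\mathcal T$. At stage $k\ge1$, the times $t_1,\dots,t_k$ and the maps $\Phi_1,\dots,\Phi_{k-1}$ are fixed. Whatever the later choices, $(Z_1,\dots,Z_k)$ is a fixed Borel function of $(Y_{t_k},\hat V_k)$ and $\Delta_{t_k,T}$, and the law of these variables is $\mu_{t_k}\otimes\mathrm{Leb}\otimes\mathrm{Law}(\Delta_{t_k,T})$. By ($*$) there is $\eta_k>0$ such that
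\begin{equation}\label{eq:impl}
\dist(Y_{t_k})\le\eta_k\ \text{ and }\ \dist(\hat V_k)\le\eta_k\quad\Longrightarrow\quad\dist(Z_1,\dots,Z_k)\le1/k .
\end{equation}
In the base process, $X_{t_k}$ is a function of $(\xi,\theta,\Delta_{0,t_k})$. Hence there are $s_k\in(0,t_k)$, $K_k\ge1$ and a Borel map $\Psi_k$, which is $K_k$-Lipschitz in its first two arguments, such that
\[
\|X_{t_k}-\Psi_k(\xi,\theta,\Delta_{s_k,t_k})\|\le\eta_k/3 .
\]
Enlarge the constant $C$ of \eqref{eq:quant} so that $\EE|X_t-X_0|\le C\sqrt t$ for every controlled process. Choose $t_{k+1}\in\mathcal T$ with $t_{k+1}<s_k/2$ and $3CK_k\sqrt{t_{k+1}}\le\eta_k/3$. Then choose $(V_k,\hat V_k)$ with
\[
\EE|V_k-\hat V_k|\le\eta_k\quad\text{and, if }k\ge2,\quad\EE|V_k-\hat V_k|\le\frac{\eta_{k-1}}{3K_{k-1}} .
\]
This fixes $\Phi_k$ and completes stage $k$.

\emph{Step 4: conclusion.} Since $V_k$ is a function of the noise, $\dist(\hat V_k)\le\eta_k$. In the base process, replacing $\xi$ by $X_{t_{k+1}}$ in $\Psi_k$ costs at most $CK_k\sqrt{t_{k+1}}$. The resulting estimate involves only the interval $[t_{k+1},t_k]$, so it transfers to $Y$:
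\[
\|Y_{t_k}-\Psi_k(Y_{t_{k+1}},\theta_{k+1},\Delta_{s_k,t_k})\|\le\eta_k/3+CK_k\sqrt{t_{k+1}} .
\]
By \eqref{eq:quant},
\[
\|(Y_{t_{k+1}},\theta_{k+1})-(\xi,V_{k+1})\|\le2C\sqrt{t_{k+1}}+\frac{\eta_k}{3K_k} .
\]
Therefore $\|Y_{t_k}-\Psi_k(\xi,V_{k+1},\Delta_{s_k,t_k})\|\le\eta_k$, and \eqref{eq:impl} applies for every $k$. Letting $k\to\infty$, we get $\dist(Z_j)=0$ for all $j$. So $Z_j$ is a.s.\ a function of $(\xi,W,N)$. Since $(Z_j,\xi,\Delta_{0,t_j})$ is independent of $\Delta_{t_j,T}$, it is a function of $(\xi,\Delta_{0,t_j})$. By (a), $Y$ is adapted to the noise, and \eqref{eq:alpha} is a strong control.
\end{proof}

\section{Pathwise uniqueness under volatility control}\label{sec:vol}

We now assume (Q$_4$), and show that the optimal actions form a regular set. The first lemma is a Cordes-type solvability result, which needs no modulus of continuity in time. Put $\omega(x):=1/\cosh x$.

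\begin{lemma}[Verification]\label{lem:hjb}
There is a bounded continuous function $v$, which is $P$-Lipschitz in $x$, such that $\omega v\in W^{1,2}_2((0,T)\times\RR)$ and
\[
\partial_tv+\max_{a\in A}H\big(a;v(t,\cdot),v_{xx}(t,x)\big)=0\ \text{ a.e.},\qquad v(T,\cdot)=g .
\]
Fix a Borel version of $v_{xx}$, and let $\Theta(t,x,a)\ge0$ be the difference between this maximum and the value of $H$ at $a$. At the null set of times where $v(t,\cdot)\notin C^1$, use $H(\cdot;0,0)$ instead. For every predictable control on any filtered space, with state started from $(s,x)$,
\begin{equation}\label{eq:verif}
v(s,x)=\EE\Big[\int_s^Tf(t,X_t,\alpha_t)dt+g(X_T)\Big]+\EE\int_s^T\Theta(t,X_t,\alpha_t)\,dt .
\end{equation}
Every optimal relaxed control is carried by $S:=\{\Theta=0\}$.
\end{lemma}

\begin{proof}
Let $K:=\sup\sigma^2/2$ and $\|h\|_\beta:=\|e^{\beta t}\omega h\|_{L^2}$. Given $h$, let $w[h]$ solve $w_t+Kw_{xx}=h$ with $w(T,\cdot)=0$. The function $\tilde w=e^{\beta t}\omega w$ satisfies $\tilde w_t-(\beta-K\partial_{xx})\tilde w=r$, where $r=e^{\beta t}\omega h+O(|\tilde w|+|\tilde w_x|)$. Multiplying by $(\beta-K\partial_{xx})\tilde w$ and integrating gives $\|(\beta-K\partial_{xx})\tilde w\|_{L^2}\le\|r\|_{L^2}$. It follows that, as $\beta\to\infty$,
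\[
K\|w_{xx}\|_\beta\le(1+o(1))\|h\|_\beta,\qquad\|w\|_\beta+\|w_x\|_\beta\le o(1)\|h\|_\beta .
\]
Put $\mathcal N(v):=Kv_{xx}-\max_aH(a;v,v_{xx})$. For $w=v-\hat v$ we have
\[
|\mathcal N(v)-\mathcal N(\hat v)|\le(K-\kappa/2)|w_{xx}|+C|w_x|+C\int_{|y-x|\le\|\ell\|_\infty}|w_x(t,y)|\,dy .
\]
So $h\mapsto\mathcal N(g+w[h])-Kg''$ is a contraction for large $\beta$. Its fixed point gives a solution $v=g+w[h]$. By the Sobolev embedding, $\omega v$ is bounded and continuous.

An elliptic process started from $x$ has all exponential moments, and it reaches $[j,j+1]$ with probability at most $C_xe^{-2|j|}$. Applying (T1) at the hitting times and summing over $j$ gives $\EE\int|h(t,X_t)|dt\le C_x\|\omega h\|_{L^2}$. We may therefore approximate $\omega v$ by smooth compactly supported functions and pass to the limit in Dynkin's formula. This proves \eqref{eq:verif}.

By measurable selection, $S$ contains the graph of a feedback. Its equation has a weak solution from every starting point, by (T4) and interlacing of the jumps. So $v(s,x)$ is the maximal payoff from $(s,x)$, and it is bounded. Using one control from two initial points, Gronwall's lemma shows that $v$ is $P$-Lipschitz in $x$.

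Finally, for $\Gamma\in\cR$, apply Dynkin's formula to the process given by (T2), conditionally on its initial value. This yields $J(\Gamma)=\int v(0,\cdot)d\lambda-\int\Theta\,d\Gamma$. The last integral vanishes for the feedback above, and hence for every optimal $\Gamma$.
\end{proof}

\begin{theorem}[Pathwise uniqueness for optimal feedbacks]\label{thm:reg}
Under {\rm(Q$_4$)}, the set $S$ is regular.
\end{theorem}

\begin{proof}
By \eqref{eq:Q}, all maximizers of $H$ at $(t,x)$ have the same volatility $\sigma^*(t,x)$. This gives (R1), and (R2) follows from (T4). Taking for $a'$ a maximizer in \eqref{eq:Q} also gives
\begin{equation}\label{eq:gap}
\Theta(t,x,a)\ge2c\,|\sigma(t,x,a)-\sigma^*(t,x)|^4 .
\end{equation}
To prove (R3), fix a feedback $a$ with graph in $S$, and a solution $X$ of its equation started at time $s_0$. Put $\alpha_t=a(t,X_{t-})$.

\emph{Step 1: shifting the state.} By Lebesgue's differentiation theorem,
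\[
D(s,x):=\sup_{0<|h|\le1}\frac{|v(s,x+h)+v(s,x-h)-2v(s,x)|}{h^2}
\]
is finite for a.e.\ $(s,x)$. By (T1), $D(s,X_s)<\infty$ a.s.\ for a.e.\ $s>s_0$. Fix such an $s$. For $|h|\le1$, let $X^h$ solve \eqref{eq:state} on $[s,T]$ from $X_s+h$, with the \emph{same control process} $\alpha$. As the coefficients have bounded first and second derivatives in $x$, Gronwall's lemma gives
\[
\EE\big[|X^h_t-X_t|^4+|X^h_t+X^{-h}_t-2X_t|^2\,\big|\,\cF_s\big]\le Ch^4 .
\]
So the second difference in $h$ of the conditional payoff of $(X^h,\alpha)$ is $O(h^2)$. Apply \eqref{eq:verif}, conditionally on $\cF_s$, to $X^h$, $X^{-h}$ and $X$. The term in $\Theta$ vanishes for $X$ and is nonnegative for $X^{-h}$. Hence
\[
\EE\Big[\int_s^T\Theta(t,X^h_t,\alpha_t)\,dt\,\Big|\,\cF_s\Big]\le\big(C+D(s,X_s)\big)h^2 .
\]
For a.e.\ $t$ we have $|\sigma(t,X^h_t,\alpha_t)-\sigma^*(t,X_t)|\le L|X^h_t-X_t|$. With \eqref{eq:gap}, this gives
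\begin{equation}\label{eq:shift}
\EE\Big[\int_s^T|\sigma^*(t,X^h_t)-\sigma^*(t,X_t)|^4dt\,\Big|\,\cF_s\Big]\le C\big(1+D(s,X_s)\big)h^2 .
\end{equation}

\emph{Step 2: averaging over the shift.} Define
\[
O_r(t,x):=\frac1r\int_{x-r}^{x+r}|\sigma^*(t,y)-\sigma^*(t,x)|^4dy .
\]
Let $\tau_s$ be the first atom of $N$ after $s$, or $T$ if there is none. We claim that
\begin{equation}\label{eq:tight}
\frac1{r^2}\int_s^{\tau_s}O_r(t,X_t)\,dt\quad\text{is bounded in probability as }r\downarrow0 .
\end{equation}
Before $\tau_s$, the process $X^h$ solves a continuous SDE whose random coefficients are bounded in $C^2$. Such an equation generates a flow of $C^1$ diffeomorphisms \cite[Section 4.6]{Kunita}. Hence the event
\[
\Omega_K:=\big\{D(s,X_s)\le K,\ \ K^{-1}\le\partial_hX^h_t\le K\text{ for all }|h|\le1,\ t\in[s,\tau_s)\big\}
\]
has probability tending to one as $K\to\infty$. On $\Omega_K$, for $r\le1/K$, the change of variables $y=X^h_t$ gives
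\[
O_r(t,X_t)\le\frac Kr\int_{-Kr}^{Kr}|\sigma^*(t,X^h_t)-\sigma^*(t,X_t)|^4dh,\qquad t\in[s,\tau_s).
\]
By \eqref{eq:shift}, $\EE[\one_{\Omega_K}\int_s^{\tau_s}O_r(t,X_t)dt]\le C_Kr^2$. This proves \eqref{eq:tight}.

\emph{Step 3: local time.} Let $Y$ be a second solution with the same starting point and the same $(W,N)$. Put $Z=X-Y$ and $\tau=\tau_{s_0}$. If $|x-y|<r$, the intervals of radius $r$ around $x$ and $y$ overlap in a set of length at least $r$. Averaging over this set gives
\[
|\sigma^*(t,x)-\sigma^*(t,y)|^4\le8\big(O_r(t,x)+O_r(t,y)\big).
\]
On $\{s<\tau\}$, the local time at zero of the continuous semimartingale $Z$ over $[s,\tau)$ is the limit, as $r\downarrow0$, of
\[
\frac1r\int_s^\tau\one_{\{0<Z_t<r\}}|\sigma^*(t,X_t)-\sigma^*(t,Y_t)|^2dt .
\]
By the Cauchy--Schwarz inequality, this quantity is at most
\[
\Big(\int_s^\tau\one_{\{0<Z_t<r\}}dt\Big)^{1/2}\Big(\frac8{r^2}\int_s^\tau\big(O_r(t,X_t)+O_r(t,Y_t)\big)dt\Big)^{1/2}.
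\]
The first factor tends to zero a.s. For a.e.\ $s$, the second is bounded in probability, by \eqref{eq:tight} for $X$ and for $Y$. Letting $s\downarrow s_0$, we find that $Z$ has no local time at zero before $\tau$.

By Tanaka's formula, $X\vee Y=Y+Z^+$ solves the feedback equation before $\tau$. Fix $t<T$ and condition on $\{\tau>t\}$. Then $X$, $Y$ and $X\vee Y$ solve the same continuous equation on $[s_0,t]$, so they have the same law by (T4). Hence $X_t=Y_t$ a.s.\ on $\{\tau>t\}$, which is (R3).
\end{proof}

\section{Strong equilibria of graphon games and finite network games}\label{sec:eq}

\begin{theorem}[Strong equilibria]\label{thm:main}
Let Assumption~\ref{ass:data} hold, together with {\rm(U)} or {\rm(Q$_4$)}.
\begin{itemize}
\item[(i)] In every frozen problem, each optimal relaxed control is the occupation measure of a strong control. In particular, an optimal strong control exists.
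\item[(ii)] Up to null sets of labels, the relaxed equilibria are exactly the families of occupation measures of strong equilibria.
\item[(iii)] A strong equilibrium exists.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:pur}, combined under (Q$_4$) with Lemma~\ref{lem:hjb} and Theorem~\ref{thm:reg}.

(ii) By (i), the strong and relaxed values agree. So the occupation measures of a strong equilibrium form a relaxed equilibrium. Conversely, let $(\Gamma_u)$ be a relaxed equilibrium. By (i), almost every $\Gamma_u$ comes from a strong control, and we only have to choose it measurably.

Let $\mathcal A$ be the Polish space of predictable $A$-valued processes on the canonical space, with the metric of $L^2(dt\otimes\PP)$. Consider the pairs $(u,\alpha)\in I\times\mathcal A$ such that
\begin{itemize}
\item $\alpha$ equals its conditional expectation given the time and the noise of label $u$;
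\item $\alpha$ has occupation measure $\Gamma_u$ in the frozen problem $(u,\bar\Lambda\mu(u))$.
\end{itemize}
Because the noise has independent increments, the first condition says that $\alpha$ has a version that is a strong control for $u$. It is a Borel condition, since the conditional expectation is a limit of conditional expectations over finite partitions that depend measurably on $u$. The second is Borel since the occupation measure is Borel in $u$ and continuous in $\alpha$. The Jankov--von Neumann theorem gives a selection $u\mapsto\alpha_u$ that is Borel off a null set, and it has a jointly measurable version. This is a strong equilibrium.

(iii) By (ii), it suffices to find a relaxed equilibrium. Let $B_u(m)\subset\cK(\lambda_u)$ be the nonempty compact convex set of optimal relaxed controls of the frozen problem $(u,m)$.

We first show that $B_u$ has a closed graph. Let $m^n\to m$ uniformly, and let $\Gamma^n\in B_u(m^n)$ converge to $\Gamma$. The data are bounded and continuous, so $\Gamma$ satisfies \eqref{eq:FP} for $m$, and the payoffs converge. By (i), the relaxed value at $m$ is attained by a strong control $\alpha$. By Gronwall's lemma, the payoff of $\alpha$ at $m^n$ converges to its payoff at $m$. Since $\Gamma^n$ does at least as well as $\alpha$ at $m^n$, we get $\Gamma\in B_u(m)$.

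Embed measures affinely in $\ell^2$ by $\Gamma\mapsto(2^{-j}\int h_j\,d\Gamma)_j$, where $(h_j)$ is a separating family of continuous functions bounded by one. This map is a homeomorphism on each $\cK(\lambda)$. The set $\mathbf K$ of measurable profiles with $\Gamma_u\in\cK(\lambda_u)$ a.e.\ is closed, bounded and convex in $L^2(I;\ell^2)$. It is therefore compact and metrizable for the weak topology. For a profile $\Gamma\in\mathbf K$ with flows $\mu$, let
\[
\mathbf B(\Gamma):=\{\hat\Gamma\in\mathbf K:\ \hat\Gamma_u\in B_u(\bar\Lambda\mu(u))\text{ for a.e.\ }u\}.
\]
This set is closed and convex. It is nonempty by the measurable maximum theorem, since countably many test functions suffice in \eqref{eq:FP}.

Suppose that $\Gamma^n\to\Gamma$ and $\hat\Gamma^n\to\hat\Gamma$ weakly, with $\hat\Gamma^n\in\mathbf B(\Gamma^n)$. For each $u$, we have $\bar\Lambda\Gamma^n(u)\to\bar\Lambda\Gamma(u)$ in the compact set $\cK(\bar\Lambda\lambda(u))$, so the corresponding flows converge uniformly. Hence the distance from $\hat\Gamma^n_u$ to $B_u(\bar\Lambda\mu(u))$ tends to zero for a.e.\ $u$. By dominated convergence, the $L^2$ distance from $\hat\Gamma^n$ to $\mathbf B(\Gamma)$ tends to zero. As $\mathbf B(\Gamma)$ is closed and convex, it contains $\hat\Gamma$. The Kakutani--Fan--Glicksberg theorem now gives a fixed point of $\mathbf B$.
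\end{proof}

The path dependence of the controls \eqref{eq:alpha} cannot be avoided, even if feedbacks are allowed to depend on the label.

\begin{example}[No Markovian equilibrium]\label{ex:nomarkov}
Take $d=1$, $A=\{-1,1\}$, $dX_t=\alpha_tdt+dW_t$, and $G(u,v)=e^{-|u-v|}$. Let $\gamma_t$ be the centered Gaussian law with variance $1+t$. Put $\lambda_u=\gamma_0$, $g=0$ and
\[
f(t,x,m,a)=-\int e^{-(x-y)^2}(m-\gamma_t)(dy).
\]
The kernel $q=\frac12(\delta_{-1}+\delta_1)$ produces the flow $\gamma$. In an equilibrium, almost every label weakly prefers $\mu_u$ to $\gamma$. Multiplying this inequality by $\|G(u,\cdot)\|_1$ and integrating gives
\[
\int_0^T\!\!\int_{I^2}\!\int_{\RR^2}e^{-|u-v|-(x-y)^2}(\mu_{u,t}-\gamma_t)(dx)\,(\mu_{v,t}-\gamma_t)(dy)\,du\,dv\,dt\le0 .
\]
The kernel has a strictly positive Fourier transform, so $\mu_u=\gamma$ for a.e.\ $u$. Equation \eqref{eq:FP} then gives $\partial_x(\bar a\gamma_t)=0$ for the mean action $\bar a(t,x)$, and hence $\bar a=0$. No feedback with values in $\{-1,1\}$ has this property. A strong equilibrium exists nevertheless, by Theorem~\ref{thm:main}.
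\end{example}

\paragraph{Finite networks.} Consider $n$ players with labels $i/n$ and independent noises. Let $(\zeta_{ij})$ be a nonnegative matrix with zero diagonal and positive row sums. In the rewards of player $i$, replace $m_t$ by $\sum_j\zeta_{ij}\delta_{X^j_t}/\sum_j\zeta_{ij}$. As in \cite{ACS}, a \emph{distributed} control of player $i$ is a strong control for her own noise.

\begin{corollary}[Exact Nash equilibria]
Let Assumption~\ref{ass:data} hold, with $b,\sigma,\ell$ independent of $m$. Assume either {\rm(U)}, or {\rm(Q$_4$)} with $f$ of the form $f^0_u(t,x,a)+f^1_u(t,x,m)$. Then the $n$-player game in distributed controls has an exact Nash equilibrium.
\end{corollary}

\begin{proof}
Under distributed controls the states are independent. So player $i$ faces a frozen problem whose rewards are averaged over $\bigotimes_{j\ne i}\mu_{j,t}$, and this problem satisfies the same assumptions. Her payoff extends to a continuous function on the product of the $n$ sets of relaxed controls, and it is affine in her own component. The Kakutani--Fan--Glicksberg theorem gives a Nash equilibrium in relaxed controls. Apply Theorem~\ref{thm:main}(i) to each player. No flow changes, so no frozen problem changes.
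\end{proof}

\section{Non-existence of strong equilibria}\label{sec:neg}

\begin{theorem}[Sharpness]\label{thm:neg}
\leavevmode
\begin{itemize}
\item[(i)] Let $b,\sigma,\ell$ satisfy Assumption~\ref{ass:data}. Suppose that there are $t_0<T$, $x_0\in\RR^d$, $a_0,a_1\in A$ and a unit vector $\mathbf n$ such that
\[
\mathbf n^\top\sigma_u(t_0,x_0,m,a_0)\ne\mathbf n^\top\sigma_u(t_0,x_0,m,a_1)\quad\text{for all }u,m .
\]
Then there is a reward $f(t,x,a)\in C_b^\infty$, concave in $a$, such that with $g=0$ no frozen problem has an optimal strong control.
\item[(ii)] Let $p>4$, $d=1$, $A=[-1,1]$, $\sigma=\sqrt{2+a}$ and $b=\ell=g=0$. There is a reward $f(t,x,a)$ for which Assumption~\ref{ass:data} and {\rm(Q$_p$)} hold and no optimal strong control exists.
\end{itemize}
In both cases there is no strong equilibrium, whatever the graphon and the initial laws.
\end{theorem}

\begin{proof}
In case (ii) put $t_0=0$, $x_0=0$ and $\mathbf n=1$.

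\emph{Step 1: oscillations at all scales.} Let $n_k=k^2+8$ and $r_k=2^{-k}$. The only \emph{cell} of level $1$ is $[t_0,T]$. Divide each cell of level $k$ into $n_k$ equal intervals. The last four are \emph{active at level $k$}, and are numbered $j=0,1,2,3$. The others are cells of level $k+1$. Cells of level $k$ have length $\tau_k\le T9^{1-k}$. Let $R$ be the set of times that lie in a cell of every level. Since $\sum_k1/n_k<\infty$, the set $R$ has positive measure in every cell.

For each active interval $U$, choose a smooth $\chi_U:\RR\to[0,1]$ that is supported in the interior of $U$ and equals one on its middle half. Put
\[
w_k(t,x):=\sum_{U\text{ active at level }k}\chi_U(t)\cos\Big(\frac{\mathbf n\cdot x}{r_k}+\frac{j(U)\pi}4\Big).
\]
At any given time, at most one of the $w_k$ is nonzero.

\emph{Step 2: the rewards.} In case (i), let $\psi(y)=e^{-1/y}\one_{\{y>0\}}$ and
\[
f(t,x,a):=-\sum_kc_k\Big(\psi(w_k(t,x))|a-a_0|^2+\psi(-w_k(t,x))|a-a_1|^2\Big),
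\]
where $c_k>0$ decreases so fast that $f\in C_b^\infty$. Then $f=0$ forces $a=a_0$ where some $w_k>0$, and $a=a_1$ where some $w_k<0$.

In case (ii), let $\epsilon_k=r_k^{2/p}$. Let $\psi$ now be a smooth cutoff that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a small $\eta>0$, put
\[
f(t,x,a):=-\Big|a-\eta\sum_k\epsilon_kw_k(t,x)\psi(a/\epsilon_k)\Big|^p,\qquad a^*(t,x):=\eta\sum_k\epsilon_kw_k(t,x).
\]
On an interval active at level $k$, we have $f=-\epsilon_k^pF(a/\epsilon_k,\eta w_k)$ with $F(z,w)=|z-w\psi(z)|^p$. At all other times $f=-|a|^p$. Since $F$ depends on $w$ only for $|z|\le2$, the first two derivatives of $f$ in $x$ are bounded by $C\epsilon_k^pr_k^{-2}=C$.

For $\eta$ small and $|w|\le\eta$, we have $\partial_{zz}F\ge c_0|z-w|^{p-2}$. Indeed, $F=|z-w|^p$ for $|z|\le1$, $F=|z|^p$ for $|z|\ge2$, and $F$ is $C^2$-close to $|z|^p$ in between. So $f+c_1|a-a^*|^p$ is concave in $a$ for some $c_1>0$. Clarkson's inequality gives
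\[
f\Big(\frac{a+a'}2\Big)\ge\frac{f(a)+f(a')}2+c_1\Big|\frac{a-a'}2\Big|^p .
\]
As $\sigma^2$ is affine in $a$, this proves (Q$_p$). It also shows that $f=0$ only at $a=a^*$.

In both cases $f\le0$ is uniformly continuous and vanishes on the graph of a feedback. Sampling this feedback on a fine time grid, and holding the action between grid points, gives strong controls with payoffs tending to zero. An optimal strong control $\alpha$ of a frozen problem would therefore satisfy
\begin{equation}\label{eq:zero}
f(t,X_t,\alpha_t)=0\qquad dt\otimes\PP\text{-a.e.}
\end{equation}
Suppose that such a control exists. Conditioning on the event that $N$ has no atom, we may assume that there are no jumps and that $(X,\alpha)$ is a function of $(\xi,W)$.

\emph{Step 3: decorrelating the noise.} For $\rho\in[\frac12,1)$, let $W'=\rho W+\sqrt{1-\rho^2}\,W''$, with $W''$ an independent Brownian motion. Let $(X',\alpha')$ be the same function of $(\xi,W')$. It also satisfies \eqref{eq:zero}. By strong continuity of the Ornstein--Uhlenbeck semigroup, $X'_t\to X_t$ in probability as $\rho\to1$.

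Put $Z=\mathbf n\cdot(X-X')$, $s_t=\sigma(t,X_t,\alpha_t)^\top\mathbf n$ and $s_t'=\sigma(t,X'_t,\alpha'_t)^\top\mathbf n$. Then
\[
d\langle Z\rangle_t=\big(\rho|s_t-s_t'|^2+(1-\rho)(|s_t|^2+|s'_t|^2)\big)dt .
\]
It\^o's formula, applied to an even convex function with second derivative $\one_{[-r,r]}$, gives $\EE\int_0^T\one_{\{|Z_t|\le r\}}d\langle Z\rangle_t\le Cr$. Here and below, $C$ does not depend on $\rho$. Consequently
\begin{equation}\label{eq:occ}
Z_t\ne0\quad dt\otimes\PP\text{-a.e.},\qquad\EE\int_0^T\one_{\{|Z_t|\le r\}}|s_t-s_t'|^2dt\le Cr .
\end{equation}

\emph{Step 4: the two copies cannot stay close.} In case (i), choose $\delta>0$ such that $|\mathbf n^\top(\sigma(t,x,a_0)-\sigma(t,x',a_1))|\ge\delta$ whenever $|t-t_0|\le\delta$ and $x,x'$ are within $2\delta$ of $x_0$. In case (ii), put $\delta=1$. Fix $K$ with $\tau_K,r_K\le\delta$, and let $R':=R\cap[t_0,t_0+\tau_K]$. This set has positive measure. For $k\ge K$ define
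\[
E_k(t):=\{|X_t-x_0|<\delta,\ |X_t'-x_0|<\delta,\ r_k<|Z_t|\le2r_k\}.
\]
Call a cell of level $k$ \emph{calm} if both $X$ and $X'$ oscillate on it by at most $r_k/20$. By Doob's inequality, a cell fails to be calm with probability at most $C\tau_k/r_k^2$.

Suppose that $E_k(t)$ occurs for some $t$ in a calm cell of level $k$ contained in $[t_0,t_0+\tau_K]$. The zeros of the four functions $\cos(\cdot+j\pi/4)$ together form the set $\frac\pi4\mathbb Z$, and $\pi/4<0.8$. So one of these functions has a zero between $\mathbf n\cdot X_t/r_k$ and $\mathbf n\cdot X'_t/r_k$, at distance at least $0.1$ from both. Throughout the cell, the two rescaled positions stay on opposite sides of this zero, at distances between $0.05$ and $2$. Thus, on the middle half of the corresponding active interval, $w_k(\cdot,X)$ and $w_k(\cdot,X')$ have opposite signs and moduli at least $\sin(0.05)$.

By \eqref{eq:zero}, we have $|s-s'|\ge e_k$ a.e.\ on this set of length $\tau_k/(2n_k)$. Here $e_k=\delta$ in case (i), and $e_k$ is a fixed positive multiple of $\epsilon_k$ in case (ii). Also $|Z|\le3r_k$ on the whole cell. Summing over the cells and using \eqref{eq:occ},
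\[
\int_{R'}\PP(E_k(t))\,dt\le\frac{C\tau_k}{r_k^2}+\frac{2n_k}{e_k^2}\,\EE\int_0^T\one_{\{|Z_t|\le3r_k\}}|s_t-s'_t|^2dt\le C\Big(\frac{\tau_k}{r_k^2}+\frac{n_kr_k}{e_k^2}\Big)=:\beta_k .
\]
The series $\sum_k\beta_k$ converges. In case (ii) this is because $r_k/e_k^2=Cr_k^{1-4/p}$ and $p>4$.

Since $Z_t\neq0$ a.e., for every $i\ge K$ we obtain
\[
\int_{R'}\PP\big(|X_t-x_0|<\delta,\ |X'_t-x_0|<\delta,\ |Z_t|\le2r_i\big)dt\le\sum_{k\ge i}\beta_k .
\]
Let $\rho\to1$, and then $i\to\infty$. This gives $\int_{R'}\PP(|X_t-x_0|<\delta)dt=0$. But a continuous elliptic process lies in any given ball with positive probability at every positive time \cite[Section I.8]{Bass}. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $b,\sigma,\ell$ satisfy Assumption~\ref{ass:data}, with $\sigma=\sigma(t,x,a)$. A strong equilibrium exists for all rewards satisfying Assumption~\ref{ass:data} if and only if $\sigma$ does not depend on $a$.
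\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If $\sigma$ depends on $a$, then by continuity it does so at some point $(t_0,x_0)$ with $t_0<T$, and Theorem~\ref{thm:neg}(i) applies.
\end{proof}

\begin{remark}
Strong concavity of the reward in the action, which is assumed in \cite{ACS}, does not replace (Q$_4$). Take $dX_t=\alpha_tdW_t$ with $A=[1,2]$ and $\xi\in L^2$, and let $f$ be given by Theorem~\ref{thm:neg}(i). Replacing the rewards $(f,0)$ by $(f-a^2,x^2)$ adds the constant $\EE\xi^2$ to every payoff. The new running reward is smooth and strongly concave in $a$, and there is still no strong equilibrium.
\end{remark}

\section{Conclusion}\label{sec:concl}

For bounded, uniformly elliptic graphon games with jumps of finite intensity, the control of the drift and of the jump sizes is no obstacle to strong equilibria. The past of a player's own Brownian motion supplies exactly the randomization that a relaxed equilibrium needs. The control of the volatility is a true obstacle. In dimension one, for data that are $C^2_b$ in the state, concavity of order four removes it, and no higher order does.

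Our arguments do not determine the critical exponent for volatility control in dimension two or more, where the local time method is not available. They also leave open the cases of degenerate diffusion and of controlled jumps with infinite intensity.

\end{document}
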